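\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{observation}{Observation}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hx}{\hat\xi}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\erf}{erf}

\title{The exact rate and range of universality for tuples of i.i.d.\ random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lvov showed that $k$ independent i.i.d.\ $N\times N$ matrices over $\Z/p^a\Z$ become exponentially close to $k$ uniform matrices once a random change of basis is inserted after each factor. For every fixed entry distribution that is neither uniform nor constant modulo $p$, we determine the total variation distance up to constant factors, for large $N$ and uniformly in $k$. For bounded $k$, the optimal exponential rate is an $l^1$ norm of the Fourier transform of the entries. We also find the number of factors at which this form of universality fails, and show that the transition has a Gaussian profile. For fair $0/1$ entries and $p^a\ge3$, it occurs at $k\asymp 4^N/N^4$.
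\end{abstract}

\section{Introduction}

Let $R=\Z/p^a\Z$, and let $\xi$ be an $R$-valued random variable that is not constant modulo $p$. Consider independent $N\times N$ matrices $\M_i,\U_i,\G_i$, where $\M_i$ has i.i.d.\ entries distributed as $\xi$, the matrix $\U_i$ is uniform, and $\G_i$ is uniform in $SL_N(R)$. Put
\[
D_{N,k}=d_{TV}\Big([\M_1\G_1,\ \G_1^{-1}\M_2\G_2,\ \dots,\ \G_{k-1}^{-1}\M_k\G_k],\ [\U_1,\dots,\U_k]\Big).
\]
The universality results of \cite{L2} for products and flags of square matrices over $R$ all follow from the inequality \cite[Theorem 2]{L2}
\begin{equation}\label{eq:lvov}
D_{N,k}\le C(\xi,a,\epsilon)\,k\,e^{\epsilon N}\ell^N,
\end{equation}
where $\epsilon>0$ is arbitrary and $\ell<1$ is the $l^2$ norm of the distribution of $\xi$ modulo $p$. In this note we find how far (\ref{eq:lvov}) can be improved, by proving lower bounds together with matching upper bounds. For every fixed non-uniform $\xi$ as above, we determine:
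\begin{itemize}
\item[(A)] the best base of the exponential, which is always smaller than $\ell$;
\item[(B)] the dependence on $k$, which is through $\sqrt k$;
\item[(C)] the limit of $D_{N,k}$ in the window where it passes from $0$ to $1$.
\end{itemize}

\subsection{Previous work on products and on rates of convergence}

Products of Haar $p$-adic matrices were studied by Van Peski \cite{VP}. Nguyen and Van Peski established cokernel universality for fixed $k$ in \cite{NVP1}, and for $k\to\infty$ with $k=O(\exp((\log N)^{1-\epsilon}))$ in \cite{NVP2}. Flags were treated, for fixed $k$, by Huang, Nguyen and Van Peski \cite{HNVP}. The bound (\ref{eq:lvov}) allows $k$ up to about $\ell^{-N}$. It rests on the case $k=1$, proved in \cite{L1}. For other exponential upper bounds for one matrix, see \cite{Map,Ebe,Shen}. We are not aware of earlier matching lower bounds for $D_{N,k}$, even for $k=1$.

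Several of our tools are borrowed. The argument of \cite[\S2.3]{L1} passes through a sum of $l^1$ norms of Fourier components before bounding it by an $l^2$ norm, so an upper bound in terms of the constant $A$ below is implicit there. Separating sparse vectors from the others is in the spirit of Wood's codes and non-codes \cite{Wood}. The inversion in \S\ref{sec:inv} is a truncated form of the M\"obius inversion behind the moment method \cite{SW}. Zero rows and proportional pairs of rows play a role similar to the one they play for singularity over the reals \cite{JSS}. The final step, in \S\ref{sec:second}, is Le Cam's classical argument for local asymptotic normality \cite[Chapter 7]{vdV}.

\subsection{Outline}

\emph{Throughout, $R$ and $\xi$ are fixed, and $\xi$ is neither constant modulo $p$ nor uniform on $R$.} (For uniform $\xi$ we have $D_{N,k}=0$.) Let $q$ be the least power of $p$ modulo which $\xi$ is not uniform, and let $\xi'$ be an independent copy of $\xi$. The letter $n$ always denotes a divisor of $p^a$. Define
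\[
A_n=\frac1n\sum_{j=0}^{n-1}\big|\E\, e^{2\pi i j\xi/n}\big|,\qquad A=\max_{n\ge q}A_n,
\]
\[
\alpha=\PP(\xi\equiv0\bmod q),\qquad \gamma=\PP(\xi\equiv\xi'\bmod q),\qquad \delta_N=N\alpha^N+N^2\gamma^N .
\]
We will see that $\max(\alpha,\gamma)\le A<\ell$.

\begin{theorem}\label{thm:order}
For all sufficiently large $N$ and all $k\ge1$,
\[
D_{N,k}\asymp\min\big\{1,\ NA^N+\sqrt k\,\delta_N\big\}.
\]
The implied constants and the lower bound on $N$ depend only on $R$ and $\xi$.
\end{theorem}

In particular, $D_{N,k}\to0$ if and only if $k=o(\delta_N^{-2})$. This range extends beyond the square of the range given by (\ref{eq:lvov}).

\begin{corollary}
For large $N$ and all $k$, the distance between $\M_1\cdots\M_k\G_k$ and $\U_1\cdots\U_k$ is $O(NA^N+\sqrt k\,\delta_N)$. The distance between the flags of column spans of $(\M_1\cdots\M_i)_{i\le k}$ and of $(\U_1\cdots\U_i)_{i\le k}$ obeys the same upper bound, and is at least a positive constant times $NA^N$.
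\end{corollary}

To describe the transition, let $\varphi$ be Euler's function, and for $n\ge q$ put
\[
b_n=N\,\PP(\xi\equiv0\bmod n)^N+\binom N2\sum_{t\in(\Z/n\Z)^\times}\PP(\xi\equiv t\xi'\bmod n)^N .
\]
Define $\sigma_N>0$ by
\[
\sigma_N^2=4\sum_{n\ge q}\varphi(n)\,b_n^2 .
\]
Let $\Delta_{N,k}$ be the total variation distance between the sequences of isomorphism classes $(\coker\M_i)_{i\le k}$ and $(\coker\U_i)_{i\le k}$. Clearly $\Delta_{N,k}\le D_{N,k}$.

\begin{theorem}\label{thm:profile}
As $N\to\infty$, uniformly in $k\ge1$, both $D_{N,k}$ and $\Delta_{N,k}$ are equal to
\[
\erf\big(\sigma_N\sqrt{k/8}\big)+o(1),\qquad\text{where }\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du.
\]
\end{theorem}

Thus an asymptotically optimal test for non-uniformity needs only the cokernels of the individual factors, and can ignore all products and determinants. For fair $0/1$ entries and $p^a\ge3$, the inequality (\ref{eq:lvov}) reaches $k\approx2^{N/2}$, while the true threshold is $4^N/N^4$; see \S\ref{sec:vary}.

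\begin{remark}
The lower bound $\sqrt k\,\delta_N$ concerns the whole tuple. We do not claim it for a single product or for the flag. Rectangular matrices and other local rings are not treated here.
\end{remark}

The proof goes as follows. Write the density of each $\M_i$ as $1+(f-1)$ and expand the product. After averaging over the changes of basis, a run of $j$ consecutive factors $f-1$ has size $O((NA^N)^j)$. A run of length one, away from the left end, has the smaller size $\sigma_N$. Since $A^2<\gamma$, runs of length one still dominate the longer ones. Distinct terms are orthogonal, which produces $\sqrt k$. The left end, where no change of basis is made, produces $NA^N$. Runs are estimated in \S\S\ref{sec:mom}--\ref{sec:main}, and the theorems are deduced in \S\S\ref{sec:first}--\ref{sec:second}.

\section{Sharp bounds for tuples of i.i.d.\ random matrices}

\subsection{Notation and standard facts}

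Let $e(x)=\exp(2\pi ix/p^a)$ and $\hx(t)=\E\,e(t\xi)$. For a vector $w$, put $\hx(w)=\prod_i\hx(w_i)$. Let $R[n]$ be the subgroup of $R$ of order $n$, so that $A_n$ is the mean of $|\hx|$ on $R[n]$. By our assumptions:
\begin{itemize}
\item $\lambda:=\max_{t\ne0}|\hx(t)|<1$;
\item $\hx(t)=0$ if $t\neq0$ has order less than $q$;
\item $\hx(t)\ne0$ for some $t$ of order $q$.
\end{itemize}
The mean of $|\hx|^2$ on $R[n]$ is $\PP(\xi\equiv\xi'\bmod n)$. For $n\ge q$ this is at most $\gamma$, and it is strictly larger than $A_n^2$ because $|\hx|$ is not constant on $R[n]$. Also $\alpha$ is the mean of $\hx$ on $R[q]$. Hence, with $\beta=\max(\alpha,\gamma)$,
\[
1/q<\gamma<A,\qquad \beta\le A,\qquad A^2<\gamma\le\ell^2 .
\]
By Cauchy--Schwarz, $\PP(\xi\equiv t\xi'\bmod n)\le\gamma$ for units $t$ and $n\ge q$. Writing $\tau=NA^N$ and $\sigma=\sigma_N$, we get
\begin{equation}\label{eq:scales}
\sigma\asymp\delta_N,\qquad \sigma=O(\tau),\qquad \tau^2=o(\sigma).
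\end{equation}

We take $N$ large. Constants may depend on $R$ and $\xi$. A quantity is \emph{negligible} if it is $O(e^{-CN})$ for every $C$. Densities and norms $\|\cdot\|_r$ refer to the uniform probability measure, and $f$ is the density of $\M=\M_1$. We write $\U=\U_1$. Unless stated otherwise, $\E_g$ is the average over $GL_N(R)$.

Modules are finite $R$-modules, and $J^*=\Hom(J,R)$. The \emph{rank} of a module is its least number of generators. Every generating set contains one of that size. We use that $R$ is self-injective, and the following consequence of Nakayama's lemma.
\begin{itemize}
\item[(F)] Two generating $m$-tuples of a module differ by an element of $GL_m(R)$. Dually, two homomorphisms from a module to $R^m$ that have the same kernel differ by an element of $GL_m(R)$.
\end{itemize}
Matrices act on row vectors. Thus $\ker X$ is the annihilator of the column span of $X$. Put $s=\lfloor N^{2/3}\rfloor$. We call
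\begin{itemize}
\item a matrix $X$ \emph{good} if $|\ker X|\le p^s$;
\item a module \emph{small} if its order is at most $p^{N^{3/4}}$;
\item a vector in $R^N$ \emph{sparse} if it has at most $N^{4/5}$ non-zero coordinates.
\end{itemize}
There are $e^{o(N)}$ sparse vectors.

If $X$ has corank $d$ modulo $p$, then $|\ker X|\le p^{ad}$. The corank of $\U$ is at least $d$ with probability at most $4p^{-d^2}$, by a union bound over subspaces. The corank of $\M$ is at least $d$ with probability at most $\binom Nd\ell^{d^2}$. Indeed, some $d$ rows must lie in the span of the others, and a row lies in a given subspace of codimension at least $d$ with probability at most $\ell^d$ (Odlyzko's bound). Therefore $\M$ and $\U$ are good outside an event of negligible probability, and
\begin{equation}\label{eq:kermom}
\E|\ker\U|^r=O_r(1)\quad\text{for every }r.
\end{equation}

\subsection{Estimate of the moments}\label{sec:mom}

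Let $H$ be a small module and $\iota:H\to R^N$ a uniformly random injective homomorphism. For $y\in\Hom(H,R^N)$, we write $\iota X=y$ if $\iota(x)X=y(x)$ for all $x\in H$. Let $c_n(H)$ be the number of cyclic submodules of $H$ of order $n$.

\begin{proposition}\label{prop:mom}
There is $0<\beta_1<\beta$ such that, uniformly over small $H$ and all $y$,
\begin{align}
\E_\iota\Big|\,|H|^N\PP(\iota\M=y\mid\iota)-1\Big|&=O(\tau|H|),\label{eq:momabs}\\
\E_\iota\,|H|^N\PP(\iota\M=0\mid\iota)&=1+2\sum_{n\ge q}\varphi(n)b_n\,c_n(H)+O(\beta_1^N).\label{eq:momsigned}
\end{align}
\end{proposition}

For a small module $J$, with $\iota$ now a uniform injection of $J$, define
\[
\kappa(J)=\sum_{(x_1,\dots,x_N)\text{ generating }J}\E_\iota\prod_{j=1}^N\hx(\iota x_j).
\]
Define $\bar\kappa(J)$ in the same way with $|\hx|$ in place of $\hx$. Fourier inversion in each column gives
\[
|H|^N\PP(\iota\M=y\mid\iota)=\prod_{j=1}^N\sum_{x\in H}\hx(\iota x)\,e(-y(x)_j).
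\]
By (F), a uniform injection restricts to a uniform injection on each submodule. Expanding the product, we see that the left side of (\ref{eq:momabs}) is at most $\sum_{0\ne J\subset H}\bar\kappa(J)$, and that the left side of (\ref{eq:momsigned}) equals $1+\sum_{0\ne J\subset H}\kappa(J)$. We estimate these terms according to the rank of $J$.

\subsubsection{Modules of large rank}

\begin{lemma}\label{lem:coset}
If $V\subset R^m$ has rank $t$, then the mean of $|\hx|$ on any coset of $V$ is at most $\ell^t$.
\end{lemma}

\begin{proof}
For $z\in R$, Parseval's identity on $\F_p$ gives
\[
\frac1p\sum_{u\in R[p]}|\hx(z+u)|^2=\sum_{x\in\F_p}\big|\E[e(z\xi)\one_{\xi\equiv x\bmod p}]\big|^2\le\ell^2.
\]
So the mean of $|\hx|$ on a coset of any non-zero subgroup of $R$ is at most $\ell$. Now reveal a uniform element of the coset of $V$ one coordinate at a time. Each coordinate is conditionally uniform on a coset of a subgroup of $R$. These subgroups are the cyclic quotients of a filtration of $V$, so at least $t$ of them are non-zero.
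\end{proof}

\begin{lemma}\label{lem:large}
Uniformly over small $J$ of rank $t\ge1$, we have $\bar\kappa(J)\le(\ell+o(1))^{tN}$.
\end{lemma}

\begin{proof}
Given an injection $\iota$, let $J_0$ be generated by the $x$ for which $\iota x$ is sparse. Let $t_0$ and $t_1$ be the ranks of $J_0$ and $J/J_0$. Then $t_0,t_1\le t\le t_0+t_1$. We have
\[
\sum_{x\notin J_0}|\hx(\iota x)|\le|J|\lambda^{N^{4/5}}\le\frac1N,\qquad 1\le\sum_{x\in J_0}|\hx(\iota x)|\le|J_0|\ell^{t_0},
\]
the last by Lemma \ref{lem:coset}. A sequence generating $J$ has $t_1$ terms that generate $J/J_0$. Choosing these terms and summing freely over the others gives
\[
\sum_{(x_j)\text{ generating }J}\ \prod_j|\hx(\iota x_j)|\le3N^{t}\,|J_0|^N\ell^{t_0N}\sum_{(y_l)}\prod_{l=1}^{t_1}|\hx(\iota y_l)|,
\]
where $(y_l)\in J^{t_1}$ runs over the tuples generating $J/J_0$.

At the cost of a factor $2$, we may average the right side over all homomorphisms $\iota$. There are at most $|J|^t$ choices each for $J_0$ and for $(y_l)$. Since $J_0$ is generated by $t_0$ elements with sparse images, there are at most $(|J|e^{o(N)})^t$ choices for $\iota|_{J_0}$. Each has probability $|J_0|^{-N}$.

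Conditionally on the restriction of $\iota$ to a given submodule $J_0$, the $N$ coordinates of $\iota$ are independent. The values of one coordinate at $y_1,\dots,y_{t_1}$ are uniform on a coset of a submodule of $R^{t_1}$ isomorphic to $(J/J_0)^*$. By Lemma \ref{lem:coset}, the conditional mean of $\prod_l|\hx(\iota y_l)|$ is at most $\ell^{t_1N}$. Altogether $\bar\kappa(J)\le e^{o(N)t}\ell^{(t_0+t_1)N}$.
\end{proof}

\subsubsection{Modules of bounded rank}

We treat $\kappa$ and $\bar\kappa$ together. Let $(\omega,\mu)$ be either $(\hx,\beta)$ or $(|\hx|,A)$. For a finite sequence $\mathbf v=(v_j)$ generating a module $V$, put
\[
\Pi(\mathbf v)=\frac1{|V|}\sum_{u\in V^*}\prod_j\omega(u(v_j)).
\]
When $\omega=\hx$, this is $\PP(\sum_j\xi_jv_j=0)$ for independent copies $\xi_j$ of $\xi$. So $\Pi\ge0$ in both cases. Call $\mathbf v$ \emph{principal} if each of its non-zero terms generates $V$, and the number of such terms is at most two (when $\omega=\hx$) or one (when $\omega=|\hx|$).

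\begin{lemma}\label{lem:rel}
If $V$ has exponent less than $q$, then $\Pi(\mathbf v)=1/|V|$. If $V$ has exponent at least $q$, then $\Pi(\mathbf v)\le\mu$, and $\Pi(\mathbf v)\le\mu'$ unless $\mathbf v$ is principal. Here $\mu'<\mu$ depends only on $R$ and $\xi$.
\end{lemma}

\begin{proof}
In the first case only $u=0$ contributes. Suppose that the exponent is at least $q$, and discard the zero terms of $\mathbf v$.

Let $\omega=|\hx|$. Some term, say $v_1$, has order $n\ge q$. Keeping only its factor gives $\Pi\le A_n\le A$. If there is a second term $v_2$, then $\Pi$ is at most the mean of $|\hx(u(v_1))\hx(u(v_2))|$. This is a mean over a submodule of $R^2$, so it has finitely many possible values, and it suffices to show that it is not $A$. Equality would force $A_n=A$, and $u(v_2)=0$ whenever $\hx(u(v_1))\ne0$. Since $A_n=A$, some $t$ of order $n$ has $\hx(t)\ne0$: otherwise $n>q$ and $A_{n/p}=pA_n>A$. The $u$ with $u(v_1)\in\{0,t\}$ generate $V^*$. Hence $v_2=0$, a contradiction.

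Let $\omega=\hx$. Choose a surjection $V\to\Z/q\Z$ and let $a_j$ be the image of $v_j$. Some $a_j$ is a unit, and
\[
\Pi\le\PP\Big(\sum_j\xi_ja_j=0\Big)=\frac1q\Big(1+\sum_{t\text{ of order }q}\ \prod_j\hx(a_jt)\Big).
\]
If some $a_j$ is a non-zero non-unit, the right side is $1/q<\beta$. Otherwise, let $r$ be the number of units among the $a_j$. The right side equals $\alpha$ if $r=1$. By H\"older's inequality it is at most $\gamma$ if $r=2$, and at most $q^{-1}\sum_{t\in R[q]}|\hx(t)|^3<\gamma$ if $r\ge3$. If some $a_j$ is zero, then revealing that $\xi_j$ last gains a further factor $\ell$, because $v_j\ne0$.

The only non-principal case left is that of two terms, with $a_1,a_2$ units and $V$ not cyclic. Then $\xi_1v_1+\xi_2v_2=0$ also forces $\xi_1\equiv\xi_2\equiv0\bmod p$. By Cauchy--Schwarz,
\[
\Pi\le\sum_{x\in p\Z/q\Z}\PP(\xi\equiv x\bmod q)^2<\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fixed}
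Fix $J\ne0$. There are $A'<A$ and $\beta'<\beta$ with the following property. If $J$ is cyclic of order $n\ge q$, then
\[
\bar\kappa(J)=O(\tau),\qquad\kappa(J)=2\varphi(n)b_n+O(\beta'^N).
\]
Otherwise $\bar\kappa(J)=O(A'^N)$ and $\kappa(J)=O(\beta'^N)$.
\end{lemma}

\begin{proof}
If $J$ has exponent less than $q$, both quantities vanish. Assume that the exponent is at least $q$. An injection $J\to R^N$ is a sequence $\mathbf u\in(J^*)^N$ that generates $J^*$, and there are $|J|^N(1+O(p^{-N}))$ of these. It therefore suffices to estimate
\[
S=|J|^{-N}\sum_{\mathbf u,\mathbf v}\ \prod_{i,j=1}^N\omega(u_i(v_j)),
\]
where $\mathbf u$ generates $J^*$ and $\mathbf v$ generates $J$.

Let $B(\mathbf u)\subset J^*$ be generated by the values that occur more than $s$ times in $\mathbf u$, and define $C(\mathbf v)\subset J$ likewise. If $B(\mathbf u)$ does not annihilate $C(\mathbf v)$, the product has modulus at most $\lambda^{s^2}$. These terms have a negligible sum. By M\"obius inversion there are integers $m(B,C)$, indexed by the pairs of submodules with $B\perp C$, such that
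\[
\one[B_0\perp C_0]=\sum_{B\supset B_0,\ C\supset C_0}m(B,C).
\]
The maximal pairs $(J^*,0)$ and $(0,J)$ have coefficient $1$. Up to a negligible error, $S=\sum m(B,C)S(B,C)$, where $S(B,C)$ is the part of $S$ with $B(\mathbf u)\subset B$ and $C(\mathbf v)\subset C$.

Consider $S(B,C)$. Call the terms $u_i\notin B$ and $v_j\notin C$ exceptional. The restriction says exactly that each exceptional value occurs at most $s$ times. Fix the sets $I,I'$ of exceptional positions and the values there. There are $e^{o(N)}$ choices. A choice contributes only if these values generate $J^*/B$ and $J/C$, so assume that they do.

The other $u_i$ range over $B$, subject to $\mathbf u$ generating $J^*$. This condition depends only on the submodule they generate. By M\"obius inversion again, its indicator is a linear combination of the indicators that they all lie in $B'$, for $B'\subset B$. The coefficients are bounded, and that of $B'=B$ is $1$. We do the same for $\mathbf v$, with $C'\subset C$. As $B'\perp C'$, each resulting sum factors as
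\begin{equation}\label{eq:factor}
|J|^{-N}\,(|B'|\Pi_1)^{N-|I|}\,(|C'|\Pi_2)^{N-|I'|}\prod_{i\in I,\,j\in I'}\omega(u_i(v_j)).
\end{equation}
Here $\Pi_1$ is $\Pi$ of the images of the exceptional $v_j$ in $(B')^*$. These images generate $(B')^*$, because it is a quotient of $J/C$. The number $\Pi_2$ is defined symmetrically.

We apply Lemma \ref{lem:rel}, recalling that $|B'||C'|\le|J|$ and $q\mu>1$.
\begin{itemize}
\item If $B'$ and $C'$ both have exponent less than $q$, then (\ref{eq:factor}) has modulus at most $|J|^{-N}\le q^{-N}$.
\item If both have exponent at least $q$, the modulus is at most $\mu^{2N}$.
\item If only $B'$ has exponent at least $q$, the modulus is at most $(\mu|B'|/|J|)^N$. This is at most $(\mu/p)^N$ unless $B'=J^*$. In that case $(B,C)=(J^*,0)$, and (\ref{eq:factor}) equals $\Pi(\mathbf v)^N$.
\end{itemize}
The remaining case is symmetric to the last one. Thus, for some $\mu''<\mu$,
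\[
S=2\sum_{\mathbf v}\Pi(\mathbf v)^N+O(\mu''^N),
\]
where $\mathbf v$ runs over the $e^{o(N)}$ generating sequences with $C(\mathbf v)=0$. By Lemma \ref{lem:rel}, the non-principal sequences can be absorbed into the error, after increasing $\mu''$. Principal sequences exist only if $J$ is cyclic, say of order $n$. Their sum is $\varphi(n)NA_n^N$ when $\omega=|\hx|$, and $\varphi(n)b_n$ when $\omega=\hx$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
The module $H$ has at most $|H|^t=e^{o(N)t}$ submodules of rank $t$. Fix $t_*\ge2$ with $\ell^{t_*}<1/q$. By Lemma \ref{lem:large}, the submodules of rank at least $t_*$ contribute $O(q^{-N})$ to either sum. The other submodules number $e^{o(N)}$ and fall into finitely many isomorphism classes, and at most $|H|$ of them are cyclic. Apply Lemma \ref{lem:fixed} to each class.
\end{proof}

\subsection{From moments to densities}\label{sec:inv}

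For a submodule $K\subset R^N$, let $G_K\subset GL_N(R)$ be the group fixing $K$ pointwise. The \emph{germ of $X$ over $K$} is the pair $(L,h)$, where
\[
L=X^{-1}K=\{v:vX\in K\},\qquad h=X|_L .
\]
Two matrices $X,X'$ have the same germ if and only if $X'\in XG_K$. To see this, apply (F) to the maps $(v,w)\mapsto vX-w$ and $(v,w)\mapsto vX'-w$ on $R^N\oplus K$, whose kernels are the graphs of the germs. For a function $\theta$ on matrices, let $\theta_K(X)$ be its mean on $XG_K$.

\begin{lemma}\label{lem:inv}
Let $\theta\ge-p^{2aN}$ be a real function and let $\eta\le1$. Suppose that
\[
\E_\iota\big|\E[\theta(\U)\mid\iota\U=y]\big|\le\eta|H|
\]
for all small $H$ and all $y\in\Hom(H,K)$, the inner expectation being over $\U$ alone. If $L=X^{-1}K$ satisfies $p^s|L|\le p^{N^{3/4}}$, then
\[
\E_g|\theta_K(gX)|\le C\eta|L|+\varepsilon_N,
\]
where $C$ is absolute and $\varepsilon_N$ is negligible and independent of $\theta,K,X$.
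\end{lemma}

\begin{proof}
Let $(L,h)$ be the germ of $X$, and let $\mathcal E$ be the event $\U|_L=h$. On $\mathcal E$, the matrix $\U$ induces a map $\bar\U$ from the $p$-torsion $V$ of $R^N/L$ to $R^N/K$. Put $d=\dim\ker\bar\U$. Then $\U$ has germ $(L,h)$ exactly when $\mathcal E$ holds and $d=0$.

We first find the law of $d$ given $\mathcal E$. The difference $\U-X$ is uniform in $\Hom(R^N/L,R^N)$. By self-injectivity, $\bar\U-\bar X$ is uniform in $\Hom(V,W)$, where $W$ is the image of $R[p]^N$ in $R^N/K$. Let $V_0=\bar X^{-1}W$. As $\bar X$ is injective, $\dim V_0\le\dim W$. The kernel of $\bar\U$ lies in $V_0$, and $\bar\U|_{V_0}$ is uniform in $\Hom(V_0,W)$. Hence, in terms of Gaussian binomial coefficients,
\begin{equation}\label{eq:dlaw}
\PP(d=0\mid\mathcal E)\ge\frac14,\qquad
\E\Big[\binom dr_{\!p}\,\Big|\,\mathcal E\Big]=\binom{\dim V_0}r_{\!p}\,p^{-r\dim W}\le4p^{-r^2}.
\end{equation}

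For $d\ge1$, Pascal's rule and induction on $s$ give
\[
\sum_{r<s}(-1)^rp^{\binom r2}\binom dr_{\!p}=(-1)^{s-1}p^{\binom s2}\binom{d-1}{s-1}_{\!p}.
\]
Therefore, for all $d\ge0$,
\begin{equation}\label{eq:bonf}
\Big|\one_{d=0}-\sum_{r<s}(-1)^rp^{\binom r2}\binom dr_{\!p}\Big|\le p^{\binom s2}\binom ds_{\!p}.
\end{equation}
Moreover $\one_{\mathcal E}\binom dr_p=\sum\one[\U|_{L'}=h']$, where the sum is over all $L'\supset L$ with $L'/L\cong\F_p^r$ and all $h':L'\to K$ extending $h$. So (\ref{eq:bonf}) bounds $|\E[\theta(\U)\one_{\mathcal E}\one_{d=0}]|$ by a sum over such pairs $(L',h')$ with $r\le s$. A pair contributes $p^{\binom r2}\PP(\U|_{L'}=h')$ times
\[
\big|\E[\theta(\U)\mid\U|_{L'}=h']\big|\quad\text{if }r<s,\qquad
\E\big[|\theta(\U)|\ \big|\ \U|_{L'}=h'\big]\quad\text{if }r=s.
\]

Now replace $X$ by $gX$. All probabilities under the uniform measure stay the same. The event $\U|_{L'}=h'$ becomes $\iota\U=h'$, where $\iota(v)=vg^{-1}$ is a uniform injection of the small module $L'$. So the first displayed quantity has mean at most $\eta p^r|L|$. The second has mean at most $3p^{2aN}$, since $|\theta|\le\theta+2p^{2aN}$. Dividing by $\PP(\mathcal E,d=0)$ and using (\ref{eq:dlaw}), we obtain
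\[
\E_g|\theta_K(gX)|\le16\,\eta|L|\sum_{r\ge0}p^{\binom r2+r-r^2}+48\,p^{2aN+\binom s2-s^2}.\qedhere
\]
\end{proof}

We apply the lemma twice. First, by (\ref{eq:momabs}), whenever $p^s|X^{-1}K|\le p^{N^{3/4}}$ we have
\begin{equation}\label{eq:onestep}
\E_g\big|(f-1)_K(gX)\big|=O\big(\tau\,|X^{-1}K|\big).
\end{equation}
The second application concerns
\[
Z_1(X)=\E_{g,g'}f(gXg')-1 .
\]
By the Smith normal form, $1+Z_1$ is the likelihood ratio of $\coker\M$ with respect to $\coker\U$.

\begin{lemma}\label{lem:psi}
There is a real function $\psi$ with $\|\psi\|_2=\sigma$ and $|\psi(X)|=O(\sigma|\ker X|)$, such that $|Z_1(X)-\psi(X)|=O(\beta_1^N|\ker X|)$ for all good $X$.
\end{lemma}

\begin{proof}
For $n\ge q$, let $\nu_n=n^N-(n/p)^N$ and
\[
\psi_n(X)=\frac1{\nu_n}\sum_We\Big(\sum_{i,j}W_{ij}X_{ij}\Big),
\]
where $W$ runs over the matrices whose column span is cyclic of order $n$. There are $\nu_n/\varphi(n)$ such spans $L$, and each arises from $\nu_n$ matrices. So the $\psi_n$ are orthogonal, $\|\psi_n\|_2^2=1/\varphi(n)$, and $\E[\psi_n(\U)\mid\iota\U=0]=c_n(H)$ for every injection $\iota$ of $H$. They are invariant under $GL_N(R)$ on both sides. Summing first over the $W$ with a given span gives
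\[
\psi_n(X)=\frac1{1-p^{-N}}\sum_L\Big(\one[L\subset\ker X]-p^{-N}\one[pL\subset\ker X]\Big).
\]
Hence $\psi_n$ is real and $|\psi_n(X)|\le2|\ker X|$.

Put $\psi=2\sum_{n\ge q}\varphi(n)b_n\psi_n$. The first two assertions follow. For the third, let $\theta(X)=\E_gf(gX)-1-\psi(X)$. By (\ref{eq:momsigned}), $\E[\theta(\U)\mid\iota\U=0]=O(\beta_1^N)$ for every injection $\iota$ of a small module. Apply Lemma \ref{lem:inv} with $K=0$, noting that $\theta_0(gX)=Z_1(X)-\psi(X)$.
\end{proof}

\subsection{Estimate of the determinant}

The preceding averages are over $GL_N(R)$. To pass to $SL_N(R)$ for exponentially many factors, we need determinants to be equidistributed with an error smaller than any exponential.

\begin{lemma}\label{lem:det}
Let $K\subset R^N$ be small. Then $\det:G_K\to R^\times$ is onto. Let $\chi$ be a non-trivial character of $R^\times$, and let $\Phi$ satisfy $|\Phi|\le1$ and $\Phi(Xg)=\chi(\det g)\Phi(X)$ for $g\in G_K$. Then $\E\Phi(\U)=0$, and $\E\Phi(\M)$ is negligible, uniformly in $K$ and $\Phi$.
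\end{lemma}

\begin{proof}
Put $d=\lceil N^{3/4}\rceil$. By the Smith normal form, $K$ lies in a free direct summand of rank $r\le d$. This gives the surjectivity of $\det$, and hence $\E\Phi(\U)=0$.

After permuting coordinates, the summand is the row span of a matrix $(I_r\mid B)$. Let $y_1,\dots,y_N$ be the columns of
\[
\M\begin{pmatrix}I_r&-B\\0&I_{N-r}\end{pmatrix}.
\]
Given $y_1,\dots,y_r$, the other $y_j$ are independent translates of vectors with i.i.d.\ entries $\xi$. An invertible column operation on $y_{r+1},\dots,y_N$ multiplies $\Phi$ by $\chi$ of its determinant. Define
\[
V=\{w\in R^N: w\cdot y_j=0\text{ for }r<j\le N-d\},\qquad t=\lceil d/2\rceil.
\]
Outside an event of negligible probability:
\begin{itemize}
\item[(a)] $|V|\le p^{3ad}$;
\item[(b)] no $t$ sparse vectors of $V$ span a module of rank $t$.
\end{itemize}
Indeed, $|V|\le p^{a(r+d)}|\ker\M|$, so (a) holds when $\M$ is good. For (b), condition on $y_1,\dots,y_r$. By Fourier inversion and Lemma \ref{lem:coset}, each later column annihilates a given module of rank $t$ with probability at most $\ell^t$. So (b) fails with probability at most $e^{o(N)t}\ell^{t(N-2d)}$.

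Fix $y_1,\dots,y_{N-d}$ satisfying (a) and (b), and expand $\Phi$ in a Fourier series in the last $d$ columns. The coefficients $\hat\Phi(w)$, for $w=(w_1,\dots,w_d)$, have modulus at most $1$. They vanish unless $w\in V^d$, because adding a multiple of $y_j$, with $r<j\le N-d$, to one of the last $d$ columns does not change $\Phi$. Also
\[
\hat\Phi(w)=\chi(\det h)\,\hat\Phi(wh^{\mathsf T})\qquad(h\in GL_d(R)).
\]
If the $w_i$ span a module of rank less than $d$, then by (F) the tuple $w$ is equivalent to one with a zero entry. It is then fixed by matrices of every determinant in $R^\times$, so $\hat\Phi(w)=0$. If they span a module of rank $d$, then any $t$ of them span a module of rank $t$. By (b), at least $d/2$ of them are not sparse. The conditional mean of $\Phi$ therefore has modulus at most $p^{3ad^2}\lambda^{dN^{4/5}/2}$, which is negligible.
\end{proof}

\subsection{The main estimate}\label{sec:main}

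\subsubsection{Runs of bounded length}

The group $GL_N(R)^{j+1}$ acts on $j$-tuples $\mathbf X$ by $X_i\mapsto g_{i-1}X_ig_i^{-1}$. Put $\Theta(\mathbf X)=\prod_{i\le j}(f(X_i)-1)$. Let $Z_j$ be the average of $\Theta$ under this action. Let $Y_j$ be its average under the subgroup with $g_0=1$. Thus
\[
Z_j(\mathbf X)=\E_gY_j(gX_1,X_2,\dots,X_j),
\]
and $Z_1$ is the function defined earlier. Define $Y_j^{SL}$ and $Z_j^{SL}$ in the same way, using $SL_N(R)$. A tuple is good if all its entries are good. This property is invariant under the action, so all four functions have negligible $L^1$ norm on the set of tuples that are not good.

\begin{proposition}\label{prop:runs}
Fix $j\ge1$. For every good tuple $\mathbf X$,
\begin{equation}\label{eq:runs}
|Z_j(\mathbf X)|\le\E_g|Y_j(gX_1,X_2,\dots,X_j)|\le C_j\,\tau^j\prod_{i\le j}|\ker X_i|^j .
\end{equation}
Moreover, $\|Y_j^{SL}-Y_j\|_1$ and $\|Z_j^{SL}-Z_j\|_1$ are negligible.
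\end{proposition}

\begin{proof}
Put $K_i=\ker(X_{i+1}\cdots X_j)$ and $K_j=0$, so that $K_{i-1}=X_i^{-1}K_i$. We use the following observation twice:
\begin{equation}\label{eq:push}
\text{if }g\in G_{K_{i-1}},\text{ then }gX_i\text{ and }X_i\text{ have the same germ over }K_i.
\end{equation}

Consider the product set $\Omega(\mathbf X)=\prod_iX_iG_{K_i}$. By descending induction on $i$, all its members have the same modules $K_i$. So these sets partition the space of tuples. Each lies in one orbit of the subgroup with $g_0=1$. Indeed, we can move the first entry to any prescribed element of $X_1G_{K_1}$ using $g_1\in G_{K_1}$. By (\ref{eq:push}), this keeps the second entry in $X_2G_{K_2}$. We then move the second entry using $g_2\in G_{K_2}$, and so on.

The mean of $\Theta$ on $\Omega(\mathbf X)$ is $\prod_i(f-1)_{K_i}(X_i)$. Hence $Y_j$ is also the orbit average of this product, and
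\[
\E_{g_0}|Y_j(g_0X_1,X_2,\dots,X_j)|\le\E_{g_0,\dots,g_j}\prod_{i=1}^j\big|(f-1)_{K_ig_i^{-1}}(g_{i-1}X_ig_i^{-1})\big|.
\]
We have $|K_{i-1}|\le\prod_l|\ker X_l|\le p^{js}$. Average over $g_0,g_1,\dots,g_{j-1}$ in this order. By (\ref{eq:onestep}), the $i$-th step contributes $O(\tau|K_{i-1}|)$, uniformly in $g_i$. This proves (\ref{eq:runs}).

For the last assertion, expand each condition $\det g_i=1$ in characters of $R^\times$. This expresses $Z_j^{SL}-Z_j$ as a sum of boundedly many functions
\[
Z^\chi(\mathbf X)=\E_{\mathbf g}\,\chi(\mathbf g)\,\Theta(\mathbf g\cdot\mathbf X),\qquad\chi(\mathbf g)=\prod_{i=0}^j\chi_i(\det g_i),
\]
with some $\chi_i\ne1$. Let $\Phi=\overline{Z^\chi}/|Z^\chi|$, with $\Phi=0$ where $Z^\chi=0$. Then $\Phi(\mathbf g\cdot\mathbf X)=\chi(\mathbf g)\Phi(\mathbf X)$, and $\|Z^\chi\|_1$ is the uniform mean of $\Phi\Theta$. This is a signed sum of $2^j$ terms $\E\Phi(\mathbf X)$, where the $X_l$ are independent and each is distributed as $\M$ or $\U$.

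Let $i$ be the largest index with $\chi_i\ne1$. By (\ref{eq:push}), any $g_i\in G_{K_i}$ extends to a sequence $g_i,\dots,g_j$ that fixes $X_{i+1},\dots,X_j$. If $i=0$, it follows that $\Phi$ vanishes on good tuples, since $\det$ is onto on $G_{K_0}$. If $i\ge1$, it follows that replacing $X_i$ alone by $X_ig_i^{-1}$ multiplies $\Phi$ by $\chi_i(\det g_i)$. We condition on the other matrices. Outside a negligible event $K_i$ is small, and Lemma \ref{lem:det} applies. In both cases $\E\Phi(\mathbf X)$ is negligible. The proof for $Y_j$ is the same, without the case $i=0$.
\end{proof}

We cannot use $Z_j$ directly in $L^2$, since it may be very large on tuples that are not good. Let $\E_i$ be the operator that averages over $X_i$, and define
\[
z_j=\prod_{i\le j}(1-\E_i)\,\big(Z_j\one_{\rm good}\big).
\]
Both $z_j$ and $Z_j$ have mean zero in each variable. The operator $\prod_i(1-\E_i)$ has norm at most $2^j$ on $L^1$ and at most $1$ on $L^2$. By Proposition \ref{prop:runs} and (\ref{eq:kermom}), for fixed $j$,
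\begin{equation}\label{eq:zj}
\|Y_j^{SL}\|_1=O(\tau^j),\qquad\|z_j\|_2=O(\tau^j),\qquad\|z_j-Z_j^{SL}\|_1\text{ is negligible}.
\end{equation}
The function $z_1$ differs from $Z_1\one_{\rm good}$ by a negligible constant. So Lemma \ref{lem:psi} and (\ref{eq:kermom}) give
\begin{equation}\label{eq:z1}
\|z_1\|_2=(1+o(1))\sigma,\qquad\|z_1\|_4=O(\sigma),\qquad\|z_1\|_\infty=O(p^s\sigma)=o(1).
\end{equation}

\subsubsection{Tuples of exponential length}

Let $F_k$ be the density of $[\M_1\G_1,\dots,\G_{k-1}^{-1}\M_k\G_k]$, and let
\[
P_k(\mathbf X)=\prod_{i=1}^k\big(1+z_1(X_i)\big).
\]
By (\ref{eq:z1}), $P_k$ is a probability density.

\begin{proposition}\label{prop:main}
Fix $T>0$. If $k\sigma^2\le T$, then $\|F_k-P_k\|_1=O_T(\tau+\sqrt k\,\tau^2)$.
\end{proposition}

\begin{proof}
We have $F_k=\E\prod_{i\le k}f_i$, where $f_i=f(g_{i-1}X_ig_i^{-1})$, $g_0=1$, and $g_1,\dots,g_k$ are uniform in $SL_N(R)$. With $m=\min(k,5)$, telescoping from the right gives
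\[
\prod_{i\le k}f_i=\sum_{j=0}^{m-1}\ \prod_{i<k-j}f_i\prod_{i>k-j}(f_i-1)+\prod_{i\le k-m}f_i\prod_{i>k-m}(f_i-1).
\]
In the $j$-th summand, the two products involve disjoint sets of the $g_i$. Its mean is therefore $F_{k-j-1}\otimes1\otimes Z_j^{SL}$. Here $\otimes$ denotes the product of functions of consecutive blocks of variables, $1$ is the constant function of one matrix, and $F_0=Z_0^{SL}=z_0=1$ are scalars. The mean of the last term has $L^1$ norm at most $\|Y_m^{SL}\|_1$, as we see by fixing $g_0,\dots,g_{k-m}$. By (\ref{eq:zj}), for all $k\ge1$,
\[
F_k=\sum_{j<\min(k,5)}F_{k-j-1}\otimes1\otimes z_j+E_k,\qquad\|E_k\|_1=O(\tau^{\min(k,5)}).
\]
Let $Q_k$ solve the same recursion without the terms $E_k$, with $Q_0=1$. By induction,
\begin{equation}\label{eq:duhamel}
F_k=Q_k+\sum_{i=1}^kE_i\otimes Q_{k-i},\qquad Q_k=\sum_S\ \prod_{I\text{ a run of }S}z_{|I|}\big((X_i)_{i\in I}\big).
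\end{equation}
Here a run is a maximal interval, and $S$ ranges over the subsets of $\{2,\dots,k\}$ whose runs have length at most $4$.

The terms belonging to different $S$ are orthogonal. So for $k'\le k$, by (\ref{eq:scales}), (\ref{eq:zj}) and (\ref{eq:z1}),
\[
\|Q_{k'}\|_2^2\le\exp\Big(k\sum_{j=1}^4\|z_j\|_2^2\Big)\le e^{2T}.
\]
Since $\tau^4=o(\sigma^2)$, it follows from (\ref{eq:duhamel}) that
\[
\|F_k-Q_k\|_1=O_T(\tau+k\tau^5)=O_T(\tau).
\]

Next, expand $1\otimes P_{k-1}$ over the subsets $S$ of $\{2,\dots,k\}$. Its terms agree with those of $Q_k$ when $S$ has no two consecutive elements. By orthogonality, the sums of the remaining terms of $Q_k$ and of $1\otimes P_{k-1}$ have squared $L^2$ norms at most
\[
k\,e^{2T}\sum_{j=2}^4\|z_j\|_2^2\qquad\text{and}\qquad k\,e^{2T}\|z_1\|_2^4 .
\]
Both are $O_T(k\tau^4)$. Finally, $\|P_k-1\otimes P_{k-1}\|_1=\|z_1\|_1=O(\tau)$.
\end{proof}

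Put $W_k=P_k-1$. For $k\sigma^2\le T$, Proposition \ref{prop:main} gives
\begin{equation}\label{eq:DW}
D_{N,k}=\tfrac12\|W_k\|_1+O_T(\tau+\sqrt k\,\tau^2).
\end{equation}
In the same range,
\begin{equation}\label{eq:DeltaW}
\big|\Delta_{N,k}-\tfrac12\|W_k\|_1\big|\le k\|Z_1-z_1\|_1\quad\text{is negligible}.
\end{equation}
Note also that $D_{N,k}$ and $\Delta_{N,k}$ are non-decreasing in $k$.

\subsection{First consequence: the exact order}\label{sec:first}

We begin with the lower bound for one matrix.

\begin{proposition}\label{prop:lower}
There is $c>0$ such that $d_{TV}(\ker\M,\ker\U)\ge c\,NA^N$ for large $N$.
\end{proposition}

\begin{proof}
By (F), the distance equals $\frac12\|Y_1\|_1$. Let
\[
\Sigma=\sum_{v\in R^N}\big|\PP(v\M=0)-\PP(v\U=0)\big| .
\]
The difference indexed by $v$ is $\E[Y_1(\U)\one_{v\U=0}]$. Hence
\[
\Sigma^2\le\big(\E\,|Y_1(\U)|\,|\ker\U|\big)^2\le\|Y_1\|_1\cdot\E\,|Y_1(\U)|\,|\ker\U|^2=O(\tau\|Y_1\|_1).
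\]
The last step uses (\ref{eq:runs}) and (\ref{eq:kermom}); the matrices that are not good contribute a negligible amount to the last expectation. It remains to show that $\Sigma\ge(\frac12-o(1))\tau$.

Choose $n\ge q$ with $A_n=A$, and let $v$ be uniform in $R[n]^N$. Put
\[
\rho(v)=\sum_m\hx(mv),
\]
where $m$ runs over the elements of $\Z/n\Z$ whose additive order $n(m)$ is at least $q$. Choose $u:R[n]\to\mathbb C$ with $|u|=1$ and $u(x)\hx(x)=|\hx(x)|$. Then
\[
\E|\rho(v)|\ge\Big|\E\,\rho(v)\prod_iu(v_i)\Big|=\Big|\sum_m\zeta_m^N\Big|,\qquad\zeta_m=\frac1n\sum_{x\in R[n]}u(x)\hx(mx).
\]
We have $|\zeta_m|\le A_{n(m)}\le A$. If $|\zeta_m|=A$, then all non-zero summands of $\zeta_m$ have the same argument as the summand $x=0$, and so $\zeta_m=A$. As $\zeta_1=A$, we get $\E|\rho(v)|\ge(1-o(1))A^N$.

Two kinds of vectors contribute only $o(A^N)$ to this mean.
\begin{itemize}
\item Those of order less than $n$ contribute at most $\sum_m(A_{n(m)/p}/p)^N$, and $A_{n(m)/p}/p\le\max(A/p,1/q)<A$.
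\item Those with $|\rho(v)|>1/N$ have some $mv$ sparse. As $mv$ is uniform in $R[n(m)]^N$ and $|\rho|\le n$, they contribute at most $e^{o(N)}q^{-N}$.
\end{itemize}
For every other $v$, Fourier inversion shows that $\rho(v)$ is real and
\[
\big|\PP(v\M=0)-\PP(v\U=0)\big|=n^{-N}\big|(1+\rho(v))^N-1\big|\ge\tfrac12\,n^{-N}N|\rho(v)|.
\]
Summing over these $v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order} and its corollary]
Suppose first that $k\sigma^2\le1$. Then
\[
\|W_k\|_2^2=(1+\|z_1\|_2^2)^k-1=O(k\sigma^2).
\]
So (\ref{eq:DW}) and (\ref{eq:scales}) give $D_{N,k}=O(\tau+\sqrt k\,\sigma)$.

For the lower bound, let $S_k=\sum_{i\le k}z_1(\U_i)$. By (\ref{eq:z1}), $\|S_k\|_4=O(\sqrt k\,\sigma)$. H\"older's inequality gives
\[
k\|z_1\|_2^2=\E[W_kS_k]\le\|W_k\|_1^{1/2}\|W_k\|_2^{1/2}\|S_k\|_4 .
\]
Hence $\|W_k\|_1\ge c\sqrt k\,\sigma$. By (\ref{eq:DeltaW}), $D_{N,k}\ge\Delta_{N,k}\ge c'\sqrt k\,\sigma$. Since $\ker(\M_1\G_1)=\ker\M_1$, Proposition \ref{prop:lower} also gives $D_{N,k}\ge c\tau$. As $\sigma\asymp\delta_N$, this proves the theorem for $k\sigma^2\le1$. For larger $k$, monotonicity shows that $D_{N,k}$ is bounded below by a positive constant, as required.

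The product of the first $i$ entries of the tuple is $\M_1\cdots\M_i\G_i$, which has the same column span as $\M_1\cdots\M_i$. This gives the upper bounds in the corollary. The flag determines $\ker\M_1$, so the lower bound follows from Proposition \ref{prop:lower}.
\end{proof}

\subsection{Second consequence: the profile of the transition}\label{sec:second}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
It suffices to treat sequences of pairs $(N,k)$ with $N\to\infty$ and $k\sigma^2\to t\in[0,\infty]$. By monotonicity in $k$, the cases $t=0$ and $t=\infty$ follow from the others. So let $0<t<\infty$. The error in (\ref{eq:DW}) tends to $0$, since $\tau^2=o(\sigma)$. In view of (\ref{eq:DeltaW}), we need only find the limit of $\frac12\E|P_k-1|$.

As $\|z_1\|_\infty\to0$,
\[
\log P_k(\U_1,\dots,\U_k)=\sum_iz_1(\U_i)-\big(\tfrac12+o(1)\big)\sum_iz_1(\U_i)^2 .
\]
By (\ref{eq:z1}) and Lindeberg's theorem, the first sum converges in law to $\sqrt t\,\mathcal N$, where $\mathcal N$ is a standard Gaussian. The second sum has mean $t+o(1)$ and variance $O(k\sigma^4)=o(1)$. Since $P_k$ is bounded in $L^2$, it is uniformly integrable. Therefore
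\[
\tfrac12\E|P_k-1|\longrightarrow\tfrac12\E\big|e^{\sqrt t\,\mathcal N-t/2}-1\big|=\PP\big(|\mathcal N|\le\sqrt t/2\big)=\erf\big(\sqrt{t/8}\big).\qedhere
\]
\end{proof}

\subsection{Varying $a$: the case of $0/1$ entries}\label{sec:vary}

Let $\xi$ be uniform on $\{0,1\}$ and let $p^a\ge3$. Then $q=p$ for odd $p$, and $q=4$ for $p=2$. In both cases $\ell=2^{-1/2}$ and $\alpha=\gamma=1/2$. We find $b_n\sim N^22^{-N-1}$ for every $n\ge q$, so that
\[
\sigma_N^2\sim(p^a-q/p)\,N^4\,4^{-N}.
\]
If $k\sim x\,4^N/N^4$ with $x>0$ fixed, Theorem \ref{thm:profile} gives
\[
D_{N,k}\longrightarrow\erf\sqrt{(p^a-q/p)\,x/8}.
\]
Next, $A_n=\frac1n\sum_{j<n}|\cos(\pi j/n)|$. This equals $1/(n\sin\frac\pi{2n})$ for odd $n$, which decreases with $n$. It equals $1/(n\tan\frac\pi{2n})$ for even $n$, which increases with $n$. Hence, for bounded $k$, we have $D_{N,k}\asymp NA^N$ with
\[
A=\frac1{p\sin(\pi/2p)}\quad(p\text{ odd}),\qquad A=\frac1{2^a\tan(\pi/2^{a+1})}\quad(p=2).
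\]

\begin{observation}
The base $\ell$ in (\ref{eq:lvov}) is independent of $a$, as is noted in \cite{L2}. The optimal base need not be. For fair $0/1$ matrices modulo $2^a$, it increases strictly from $(1+\sqrt2)/4$ at $a=2$ to the limit $2/\pi$.
\end{observation}

\begin{thebibliography}{HNVP25}

\bibitem[Ebe20]{Ebe} S.~Eberhard. The characteristic polynomial of a random matrix. arXiv:2008.01223.

\bibitem[HNVP25]{HNVP} Y.~Huang, H.~H.~Nguyen and R.~Van Peski. Cohen--Lenstra flag universality for random matrix products. arXiv:2508.10127.

\bibitem[JSS20]{JSS} V.~Jain, A.~Sah and M.~Sawhney. Singularity of discrete random matrices. arXiv:2010.06554.

\bibitem[Lvo26a]{L1} N.~Lvov. Universality results for random matrices over finite local rings. arXiv:2601.10821.

\bibitem[Lvo26b]{L2} N.~Lvov. Quantitative universality for products of i.i.d.\ random matrices. arXiv:2609.10899.

\bibitem[Map10]{Map} K.~Maples. Singularity of random matrices over finite fields. arXiv:1012.2372.

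\bibitem[NVP24a]{NVP1} H.~H.~Nguyen and R.~Van Peski. Universality for cokernels of random matrix products. \emph{Adv. Math.} 438, 2024.

\bibitem[NVP24b]{NVP2} H.~H.~Nguyen and R.~Van Peski. Rank fluctuations of matrix products and a moment method for growing groups. arXiv:2409.03099.

\bibitem[She26]{Shen} J.~Shen. Quantitative universality for cokernels of matrices with symmetries. arXiv:2601.09704.

\bibitem[SW22]{SW} W.~Sawin and M.~M.~Wood. The moment problem for random objects in a category. arXiv:2210.06279.

\bibitem[vdV98]{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[VP21]{VP} R.~Van Peski. Limits and fluctuations of $p$-adic random matrix products. \emph{Selecta Math.} 27(5), 2021.

\bibitem[Woo19]{Wood} M.~M.~Wood. Random integral matrices and the Cohen--Lenstra heuristics. \emph{Amer. J. Math.} 141(2), 2019.

\end{thebibliography}
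\end{document}
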